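# Parametric Multi-Terminal Flows with Query Time Polynomial in the Number of Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider an undirected network on $n$ vertices in which $k$ edges, known in advance, have arbitrary nonnegative parametric capacities. Berthomé, Diallo and Ferreira showed that $2^k$ Gomory–Hu cut trees determine all the maximum flow values for all values of the parameters. Reading one value from these trees takes a minimum over $2^k$ terms.

We reduce this cost to $O(k^6)$ arithmetic operations, independently of $n$ and of the capacities. Our structure is exact and deterministic, and it also identifies a minimum cut. Its size is $O(2^k kn\log n)$ when the parametric edges form a connected graph, and $O(3^k kn\log n)$ in general. For polynomially bounded integer capacities, it is built in $2^{O(k)}$ times almost-linear time. In both exponents, $k$ can be replaced by the rank $r$ of the parametric edges, that is, the size of a spanning forest of them.

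We also show that an exponential size is unavoidable. If the parametric edges form disjoint stars or cliques and $n$ is large enough, then exactly $2^r$ trees are needed in the worst case to display the minimum cuts, and any exact structure needs $\Omega(2^r n\log n)$ bits.

**Keywords:** Multi-Terminal Flows, Cut Tree, Parametric Flows, Sensitivity Analysis, Submodular Minimization

## 1 Introduction

In 1961, Gomory and Hu [14] showed that the maximum flow values between all pairs of vertices of an undirected network can be read from one weighted tree. Three years later, Elmaghraby [12] asked how these values evolve when one capacity varies. His method computes a new cut tree at each critical value of that capacity.

In 2003, Berthomé, Diallo and Ferreira [5] proved that two cut trees suffice for one parametric edge, and that $2^k$ suffice for $k$ parametric edges; see also Barth, Berthomé, Diallo and Ferreira [3]. Each tree corresponds to deleting some of the parametric edges and giving infinite capacity to the others. The factor $2^k$ is paid when the trees are built, and it is paid again for every flow value requested. To our knowledge, this has remained the best bound for arbitrary capacities among structures whose size is near-linear in $n$ and whose query time does not depend on $n$.

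Later work went in other directions. A cut tree can be updated after a change of capacity [16]. For polynomially bounded integer capacities, it can now be recomputed in deterministic almost-linear time [1]. Both approaches return to the network for each new value of the parameters.

Sensitivity oracles avoid this. Those of Baswana and Pandey [4], of Bhanja, Kenneth-Mordoch and Petruschka [6], and of Bhanja, Parter and Petruschka [7] treat all pairs under the insertion or failure of a single edge, which need not be known in advance. Closer to our setting, Choudhary, Kumar and Saggi [10] allow many updates within a prescribed set of edges. Their oracles are randomized and concern unit capacities. The query time is polynomial in the number of unit edges changed, and the all-pairs version reports flows only up to a given bound.

In this paper, we remove the exponential factor from the query time of [5]. Let $p\le 2k$ be the number of end vertices of the parametric edges, and let $r\le k$ be the size of a spanning forest of these edges. Our main result, Theorem 3, is a structure of size $O(Npn\log n)$, where $N\le\min(3^r,2^p)$. It returns any maximum flow value, for any nonnegative real parameters, in $O(k^6)$ operations.

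| Method | Parametric edges | Size | One flow value |
|---|---|---|---|
| [5] | arbitrary | $O(2^kn)$ | $O(2^k)$ |
| Theorem 3 | connected | $O(2^r\,pn\log n)$ | $O(k^6)$ |
| Theorem 3 | arbitrary | $O(3^r\,pn\log n)$ | $O(k^6)$ |

The structure also solves the whole multi-terminal problem for a given value of the parameters. After $O(k^7n\log n)$ operations, each flow value is available in constant time (Corollary 2).

Theorem 4 shows that the number $2^k$ of trees in [5] cannot be lowered in general. It also shows that our size is optimal up to a factor $O(p\log n)$ when the parametric edges form a star or a clique. For pairwise disjoint parametric edges, however, our structure is exponentially larger than that of [5], with $3^k$ in place of $2^k$.

For a single pair of vertices, a fast query follows from submodular minimization over a table of cut values. The difficulty is to avoid having one table for each of the $\binom n2$ pairs. Our main structural result, Theorem 2, says that $O(pn\log n)$ tables serve all pairs, and that each pair needs at most fourteen of them.

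Sec. 2 gives the definitions and recalls the method of [5]. Sec. 3 treats a single flow, and Sec. 4 treats all pairs. The lower bounds are proved in Sec. 5, and Sec. 6 lists some open questions.

## 2 Definitions and Preliminaries

### 2.1 Definitions

The network has a set $V$ of $n$ vertices, a set $E$ of $m$ *fixed* edges, and a set $F$ of $k\ge1$ *parametric* edges. The fixed edges have nonnegative capacities, whose sum is $C$. We write $G_0=(V,E)$. We assume that $F$ has no loops and no parallel edges, since these can be deleted or merged.

Let $K$ be the set of ends of the parametric edges, let $p=|K|$, and let $H=(K,F)$. The *rank* $r$ is $p$ minus the number of components of $H$. A parametric edge is *isolated* if it forms a component of $H$. If there are $\iota$ isolated edges, we put
$$N=3^{\iota}\,2^{p-2\iota}.$$
Since $2^a\le3^{a-1}$ for $a\ge3$, we have $2^r\le N\le\min(3^r,2^p)$. In particular, $N\le2^{r+1}$ when $H$ is connected.

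A set $X\subseteq V$ *separates* two vertices if it contains exactly one of them. It *splits* a set $Z$ if it separates two vertices of $Z$. Let $c(X)$ be the total capacity of the fixed edges whose ends are separated by $X$, and let $\delta(X)$ be the set of parametric edges whose ends are separated by $X$. For $\lambda\in\mathbb R_{\ge0}^F$ and $S\subseteq F$, write $\lambda(S)=\sum_{e\in S}\lambda_e$, and put
$$c_\lambda(X)=c(X)+\lambda(\delta(X)).$$
The maximum flow value between distinct vertices $s$ and $t$ is
$$f_{s,t}(\lambda)=\min\{c_\lambda(X): X\text{ separates } s \text{ and } t\}.$$

**Definition 1.** A *cut tree* of a network is a weighted tree on the same vertices with the following two properties. The weight of each tree edge is the capacity of the bipartition obtained by deleting that edge. For all $s\ne t$, any lightest edge on the path from $s$ to $t$ gives a minimum cut between them.

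Every network has a cut tree [14]; edges of weight zero occur if the network is disconnected. We use the classical uncrossing argument in the following form.

**Lemma 1 ([14]).** *Let $D$ be a minimum cut between $x$ and $y$ for the capacities $c$, with $x\in D$. If $x\in Y$ and $y\notin Y$, then $c(Y\cap D)\le c(Y)$.*

**Proof:** Cut functions are submodular, so $c(Y\cap D)+c(Y\cup D)\le c(Y)+c(D)$. The set $Y\cup D$ separates $x$ and $y$, so $c(Y\cup D)\ge c(D)$. □

Sizes are counted in words, each holding a capacity or an index. Arithmetic operations, comparisons and the usual operations on indices have unit cost. We rely on two algorithmic results.

- A minimizer of a submodular function on the subsets of a $p$-element set can be found deterministically in $O(p^5\,\mathrm{EO}+p^6)$ operations, where EO is the cost of one evaluation (Orlin [20]).
- A weighted tree on $n$ vertices can be preprocessed in $O(n\log n)$ time and $O(n)$ space so that a lightest edge on any path is found in constant time (see [11]).

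### 2.2 Sensitivity analysis with extreme cut trees

For $S\subseteq F$, define the *extreme flow*
$$g^S_{s,t}=\min\{c(X): X\text{ separates } s \text{ and } t,\ \delta(X)\subseteq S\},$$
which is $+\infty$ if there is no such $X$. These values are read from a cut tree $T^S$ of the network in which $S$ is deleted and $F\setminus S$ is contracted. Unfolding the recurrence in [5, Theorem 5] gives the following statement.

**Theorem 1 ([5]).** *For all $s\neq t$ and all $\lambda\geq 0$,*
$$f_{s,t}(\lambda)=\min_{S\subseteq F}\big(g^S_{s,t}+\lambda(S)\big).\tag{1}$$

When $H$ has cycles, some of the terms are superfluous.

**Proposition 1.** *Equation (1) remains true when $S$ ranges only over the $2^r$ sets $\delta(A)$ with $A\subseteq K$.*

**Proof:** A set $X$ attaining $g^S_{s,t}$ satisfies $f_{s,t}(\lambda)\le c_\lambda(X)\le g^S_{s,t}+\lambda(S)$. Conversely, if $X$ attains $f_{s,t}(\lambda)$ and $S=\delta(X\cap K)$, then $g^S_{s,t}+\lambda(S)\le c_\lambda(X)$. Finally, $\delta(A)=\delta(A')$ exactly when the symmetric difference of $A$ and $A'$ is a union of components of $H$. This gives the count $2^r$. □

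For example, if all 45 links between ten vertices are parametric, then $2^9$ trees replace $2^{45}$.

We call a set $S=\delta(A)$ *active* for $(s,t,\lambda)$ if it attains the minimum in (1). By the proof above, a lightest edge between $s$ and $t$ in $T^S$ then gives a minimum cut for $c_\lambda$. Our task is to find an active set without trying all of them.

Submodular minimization does not apply directly to (1). On a path from $s$ to $t$ made of two parametric edges and one fixed edge of capacity 1, we have $g^\emptyset_{s,t}=1$, and the other three extreme flows are zero. Thus $S\mapsto g^S_{s,t}$ is not submodular.

One extreme flow plays a special role below. We write
$$\tau(s,t)=g^\emptyset_{s,t},$$
and note that $f_{s,t}(\lambda)\le\tau(s,t)$ for every $\lambda$.

## 3 Computing a single parametric flow with one table

A *constraint* is a pair $(I,O)$ of disjoint subsets of $V$. A set $X$ *obeys* it if $I\subseteq X$ and $O\cap X=\emptyset$. Put
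$$\mu_\lambda(I,O)=\min\{c_\lambda(X):X\text{ obeys }(I,O)\}.$$
Thus $f_{s,t}(\lambda)=\mu_\lambda(\{s\},\{t\})$.

It is classical to describe a network, as seen from a set of terminals, by the submodular table of its terminal cuts; see [15]. We use such a table for $K$, with one saving: an isolated edge needs three cases instead of four. The device is similar to Lawler's representation of a hyperedge by two auxiliary vertices [19].

Orient each isolated edge arbitrarily. If it goes from $u$ to $v$, set $u^-=v^-=u$ and $u^+=v^+=v$. For every other $w\in K$, set $w^-=w^+=w$.

A set $A\subseteq K$ *reverses* the isolated edge from $u$ to $v$ if $u\in A$ and $v\notin A$. A *state* is a subset of $K$ that reverses no isolated edge. There are exactly $N$ states. For $A\subseteq K$ and $X\subseteq V$, define
$$\operatorname{viol}(A,X)=|I\setminus X|+|O\cap X|+\sum_{w\in K}\Big([w^-\in A,\ w\notin X]+[w\in X,\ w^+\notin A]\Big),\tag{2}$$
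where a bracket equals 1 if both its conditions hold, and 0 otherwise.

**Definition 2.** The *table* of $(I,O)$ has one entry $(\nu(A),\gamma(A))$ for each state $A$. This entry is the lexicographic minimum of $(\operatorname{viol}(A,X),c(X))$ over all $X\subseteq V$.

The table does not depend on $\lambda$.

**Lemma 2.** *Given $\lambda$ and the table of $(I,O)$, one can find in $O(k^6)$ operations a state $A$ such that*
$$\nu(A)=0\qquad\text{and}\qquad\gamma(A)+\lambda(\delta(A))=\mu_\lambda(I,O).$$
*Every set $X$ attaining the entry of $A$ obeys $(I,O)$, and satisfies $\delta(X)\subseteq\delta(A)$ and $c_\lambda(X)=\mu_\lambda(I,O)$.*

**Proof:** We first examine the sum in (2). A vertex outside the isolated edges contributes 1 if $A$ and $X$ disagree on it, and 0 otherwise. The two ends of an isolated edge from $u$ to $v$ together contribute
$$\begin{cases}|\{u,v\}\setminus X|&\text{if }u,v\in A,\\ |\{u,v\}\cap X|&\text{if }u,v\notin A,\\ 0&\text{if }u\notin A,\ v\in A,\\ 2&\text{if }u\in A,\ v\notin A.\end{cases}$$
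Let $\rho(A)$ be the number of edges reversed by $A$. Let $A^\circ$ be the state obtained from $A$ by replacing $u$ by $v$ on each of these edges. The case list gives three facts.

1. $\operatorname{viol}(A,X)=\operatorname{viol}(A^\circ,X)+2\rho(A)$.
2. If $\operatorname{viol}(A,X)=0$, then $X$ obeys $(I,O)$ and $\delta(X)\subseteq\delta(A)$.
3. If $X$ obeys $(I,O)$ and $A=(X\cap K)^\circ$, then $\operatorname{viol}(A,X)=0$ and $\delta(A)=\delta(X)$.

Take $M=C+\lambda(F)+1$. For every $A\subseteq K$, define
$$\psi(A)=\lambda(\delta(A))+\min_{X\subseteq V}\big(c(X)+M\operatorname{viol}(A,X)\big).$$
Regard $(A,X)$ as a subset of the disjoint union of $K$ and $V$. Each bracket in (2) is the cut function of one directed arc, so $c(X)+M\operatorname{viol}(A,X)$ is submodular in $(A,X)$. Minimizing over $X$ preserves submodularity: if $X$ and $X'$ are optimal for $A$ and $A'$, use $X\cap X'$ for $A\cap A'$ and $X\cup X'$ for $A\cup A'$. The first term of $\psi$ is a cut function. Hence $\psi$ is submodular.

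By Fact 1 and $M>C$,
$$\psi(A)=\lambda(\delta(A))+\gamma(A^\circ)+M\big(\nu(A^\circ)+2\rho(A)\big).$$
So $\psi$ can be evaluated in $O(k)$ operations, and Orlin's algorithm finds a minimizer $A$ in $O(k^6)$ operations.

By Fact 3, $\psi(A)\le\mu_\lambda(I,O)<M$. Therefore $A$ is a state and $\nu(A)=0$. If $X$ attains its entry, Fact 2 applies and gives $\mu_\lambda(I,O)\le c_\lambda(X)\le\psi(A)$. Equality holds throughout. □

## 4 On the generalization to all pairs

One table per pair would take $\Theta(Nn^2)$ space. To share tables between pairs, we allow a constraint used for $s$ and $t$ to be obeyed by sets that do not separate them. This does no harm provided all such sets have capacity at least $\tau(s,t)$. We therefore study the sets of capacity smaller than $\tau(s,t)$.

### 4.1 Replacing the parametric edges by four vertices

Let $T_0$ be a cut tree of $G_0$, and let $T_K$ be its smallest subtree containing $K$. Let $R$ consist of $K$ and of the vertices that have degree at least three in $T_K$. All leaves of $T_K$ are in $K$, so $|R|\le2p-2$.

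Each component of $T_0-R$ has one or two neighbors in $R$. Indeed, if it had three, the paths joining them would branch at a vertex of the component, and that vertex would belong to $R$.

**Definition 3.** The *guard set* $Z(s)$ of a vertex $s$ is $\{s\}$ if $s\in R$. Otherwise, it is the set of neighbors in $R$ of the component of $T_0-R$ containing $s$. The vertices with the same guard set form a *group*.

A guard set of size two is an edge of the tree on $R$ obtained from $T_K$ by suppressing the other vertices. Hence there are at most $2|R|-1<4p$ groups.

**Lemma 3.** *If $X$ separates $s$ and $t$ and does not split $Z(s)\cup Z(t)$, then $c(X)\ge\tau(s,t)$.*

**Proof:** Replacing $X$ by its complement if necessary, assume that $X$ is disjoint from $Z(s)\cup Z(t)$. By symmetry, assume that $s\in X$ and $t\notin X$. Then $s\notin R$.

For $z\in Z(s)$, let $D_z$ be the side containing $s$ of a lightest edge between $s$ and $z$ in $T_0$. Put
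$$Y=X\cap\bigcap_{z\in Z(s)}D_z.$$
One or two applications of Lemma 1 give $c(Y)\le c(X)$.

The path of $T_0$ from $s$ to any $w\in K$ passes through some $z\in Z(s)$, and then $w\notin D_z$. Thus $Y\cap K=\emptyset$, and so $\delta(Y)=\emptyset$. Since $Y$ separates $s$ and $t$, we get $c(Y)\ge\tau(s,t)$. □

### 4.2 Ordering the vertices between the guards

**Definition 4.** A *corridor* consists of an unordered pair of groups, possibly equal, and a partition of the union of their guard sets into two nonempty parts. We name the parts $Z_1$ and $Z_2$ in an arbitrary fixed order. A set $X$ *crosses* the corridor if it obeys $(Z_1,Z_2)$.

The union of two guard sets has at most four vertices. So each pair of groups has at most seven corridors, and there are $O(p^2)$ corridors in all.

Fix a corridor. Let $G'$ be obtained from $G_0$ by merging $Z_1$ into one vertex and $Z_2$ into another. We identify the vertex sets of $G'$ with the subsets of $V$ that split neither $Z_1$ nor $Z_2$.

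Take a cut tree $T'$ of $G'$. Its path $v_0,v_1,\dots,v_q$ from $v_0=Z_1$ to $v_q=Z_2$ is called the *spine*. The *projection* of a vertex is the spine vertex closest to it in $T'$.

**Lemma 4.** *Let $s\neq t$, and consider a corridor of their two groups. Let $v_i$ and $v_l$ be the projections of $s$ and $t$, named so that $i\le l$. If $X$ crosses the corridor and $c(X)<\tau(s,t)$, then the following are equivalent:*

- *(a) $X$ separates $s$ and $t$;*
- *(b) $X$ separates two of the vertices $v_i,\dots,v_l$;*
- *(c) $X$ contains all of $v_0,\dots,v_i$ and none of $v_l,\dots,v_q$.*

**Proof:** Write $\tau=\tau(s,t)$. Call a vertex set of $G'$ *flat* if it does not separate $v_0$ and $v_q$. By Lemma 3, a flat set separating $s$ and $t$ has capacity at least $\tau$. The sides of an edge of $T'$ outside the spine are flat. Hence every such edge on the path from $s$ to $t$ has weight at least $\tau$.

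If $i=l$, this path has no spine edge, so (a) is false. Statements (b) and (c) are also false.

Assume now that $i<l$. The path goes from $s$ to $v_i$, along the spine to $v_l$, and then to $t$. Since $T'$ is a cut tree, a vertex set of $G'$ of capacity less than $\tau$ separates neither $s$ from $v_i$ nor $t$ from $v_l$. This proves (a)⇒(b) and (c)⇒(a). Together with Lemma 3, it also gives:
$$\text{no flat set of capacity less than }\tau\text{ separates }v_i\text{ and }v_l.\tag{3}$$

It remains to prove (b)⇒(c). Suppose that (b) holds and $v_i\notin X$. Then $v_j\in X$ for some $j$ with $i<j\le l$. Let $D$ be the side containing $v_i$ of a lightest spine edge between $v_i$ and $v_j$. Lemma 1, applied in $G'$ to the complement of $X$, gives
$$c(D\setminus X)\le c(X)<\tau.$$
The set $D\setminus X$ contains $v_i$. It misses $v_0$, which is in $X$, and it misses $v_l$ and $v_q$, which are outside $D$. This contradicts (3). Hence $v_i\in X$. Reversing the spine and complementing $X$ gives $v_l\notin X$.

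Suppose next that $v_h\notin X$ for some $h<i$. Let $D$ be the side containing $v_i$ of a lightest spine edge between $v_h$ and $v_i$. By Lemma 1, $c(X\cap D)<\tau$. This set contains $v_i$ and misses $v_0$, $v_l$ and $v_q$, which again contradicts (3). Symmetrically, $v_h\notin X$ for every $h>l$. □

The set $X$ may enter and leave the spine many times between $v_i$ and $v_l$. The constraints defined next allow for this.

### 4.3 Fourteen tables for each pair

The *stops* of a corridor are the distinct projections of the vertices of its two groups. List them in spine order as $u_0,\dots,u_{L-1}$. Each vertex belongs to a group of $O(p)$ corridors, so the sum of $L$ over all corridors is $O(pn)$. Put
$$P_j=Z_1\cup\{u_i:i<j\},\qquad Q_j=Z_2\cup\{u_i:i\ge j\},$$
where a merged vertex stands for the set of its elements.

We arrange the constraints as in the classical method for answering range queries with two precomputed intervals [2]. For each *level* $h=1,\dots,\lceil\log_2L\rceil$, divide the indices into blocks $[\alpha,\alpha+2^h)$, where $\alpha$ is a multiple of $2^h$. The *pivot* of such a block is $x=\alpha+2^{h-1}$. For each block with $x<L$, define the following constraints.

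| Type | Range of $j$ | $I$ | $O$ | Span |
|---|---|---|---|---|
| left | $\alpha\le j<x$ | $P_{j+1}$ | $\{u_x\}\cup Q_{\alpha+2^h}$ | $[j,x]$ |
| right | $x<j<\min(\alpha+2^h,L)$ | $P_\alpha\cup\{u_x\}$ | $Q_j$ | $[x,j]$ |

In each case, the stops in $I$ precede the stops in $O$, and $I\cap O=\emptyset$. A set obeying the constraint crosses the corridor. It contains the first stop of the span and misses the last one. Over all corridors there are $O(pn\log n)$ constraints.

Let $s\ne t$. In each corridor of their two groups, let $u_i$ and $u_l$ be their projections, with $i\le l$. If $i=l$, we select nothing. Otherwise, take the lowest level at which $i$ and $l$ lie in one block. Its pivot satisfies $i<x\le l$. We *select* the left constraint of this block with $j=i$ and, if $x<l$, the right constraint with $j=l$.

Let $\mathcal S(s,t)$ be the set of selected constraints. It has at most fourteen elements and does not depend on $\lambda$. It is found in constant time, since each level is given by the highest bit in which $i$ and $l$ differ.

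**Theorem 2.** *For all $s\ne t$ and all $\lambda\ge0$,*
$$f_{s,t}(\lambda)=\min\Big(\tau(s,t),\ \min_{(I,O)\in\mathcal S(s,t)}\mu_\lambda(I,O)\Big).\tag{4}$$
*Moreover, every set $X$ that obeys a selected constraint and has $c(X)<\tau(s,t)$ separates $s$ and $t$.*

**Proof:** The span of a selected constraint is contained in $[i,l]$. So the last assertion follows from the implication (b)⇒(a) of Lemma 4.

Suppose that a selected constraint has $\mu_\lambda(I,O)<\tau(s,t)$. A set attaining this value has $c(X)\le c_\lambda(X)<\tau(s,t)$, so it separates $s$ and $t$. Hence $\mu_\lambda(I,O)\ge f_{s,t}(\lambda)$. Since also $\tau(s,t)\ge f_{s,t}(\lambda)$, the right side of (4) is at least the left side.

For the converse, we may assume that $f_{s,t}(\lambda)<\tau(s,t)$. Let $X$ attain $f_{s,t}(\lambda)$. Then $c(X)<\tau(s,t)$, so $X$ splits $Z(s)\cup Z(t)$ by Lemma 3. After complementing $X$ if necessary, it crosses a corridor of the two groups.

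By Lemma 4, in this corridor we have $i<l$, and $X$ obeys $(P_{i+1},Q_l)$. Let $[\alpha,\alpha+2^h)$ be the selected block and $x$ its pivot.

- If $u_x\notin X$, then $X$ obeys the selected left constraint, because $l<\alpha+2^h$.
- If $u_x\in X$, then $x<l$, and $X$ obeys the selected right constraint, because $\alpha\le i$.

In both cases, a selected constraint has $\mu_\lambda(I,O)\le c_\lambda(X)=f_{s,t}(\lambda)$. □

### 4.4 Computing the tables

The constraints were chosen so that those of one level and one type form a monotone sequence. Their minimum cuts are therefore nested, as in Gallo, Grigoriadis and Tarjan [13]. They can be found by a simultaneous binary search, a technique known from parametric cut problems (see [17]).

**Lemma 5.** *Fix a corridor, a level, a type and a state $A$. The entries of $A$ in all the corresponding tables can be computed with $O(\log n)$ maximum flows on networks with at most $n+2$ vertices and $O(m+n)$ edges, and $O((m+n)\log n)$ other operations.*

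*Within the same bounds, each entry with $\nu(A)=0$ can be given a* mark*. This is an index $a$ such that $a$ and $a+1$ lie in the span, and some set attaining the entry contains $u_a$ but not $u_{a+1}$.*

**Proof:** List the constraints by increasing $j$, and renumber them as $(I_1,O_1),\dots,(I_J,O_J)$, where $J\le n$. The sets $I_j$ increase and the sets $O_j$ decrease. Inside a block this is clear. From a block to the next one, which has start $\alpha'=\alpha+2^h$ and pivot $x'$, it follows from
$$\{u_{x'}\}\cup Q_{\alpha'+2^h}\subseteq Q_{\alpha'}\qquad\text{and}\qquad P_\alpha\cup\{u_x\}\subseteq P_{\alpha'}.$$

Put $\Phi_j(X)=c(X)+(C+1)\operatorname{viol}_j(A,X)$, where $\operatorname{viol}_j$ refers to $(I_j,O_j)$. The minimizers of $\Phi_j$ are exactly the sets attaining the $j$-th entry. Since $\Phi_j$ is submodular, it has a smallest minimizer $X_j$.

For $j<j'$, the difference $\Phi_{j'}(X)-\Phi_j(X)$ does not increase when $X$ grows. Hence
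$$\Phi_j(X_j\cap X_{j'})-\Phi_j(X_j)\le\Phi_j(X_{j'})-\Phi_j(X_j\cup X_{j'})\le\Phi_{j'}(X_{j'})-\Phi_{j'}(X_j\cup X_{j'})\le0.$$
It follows that $X_j\subseteq X_{j'}$. Let $\theta(v)$ be the first $j$ with $v\in X_j$, or $J+1$ if there is none.

We find all the values $\theta(v)$ by bisecting $[1,J+1]$ in rounds. At the start of a round, every vertex has an interval of candidates, and any two of these intervals are equal or disjoint.

Consider an interval with more than one element, and let $j$ be its midpoint, rounded down. Vertices with earlier intervals lie in $X_j$, and vertices with later intervals do not. Form a network on the vertices having this interval, together with a source and a sink. Keep the fixed edges between these vertices. Redirect their edges to earlier vertices to the source, and their edges to later vertices to the sink. Since $A$ is fixed, each violation term concerns one vertex, and it becomes an edge of capacity $C+1$ to the source or to the sink. The smallest source side of a minimum cut in this network tells which of the vertices lie in $X_j$.

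The networks of one round have disjoint sets of inner vertices, and each fixed edge appears in at most two of them. Identify all their sources, and all their sinks. One maximum flow, followed by a search from the source in the residual network, then completes the round. There are $O(\log n)$ rounds.

Once $\theta$ is known, each fixed edge contributes to $c(X_j)$ for a known interval of values of $j$. The same holds for the contribution of each violation term. Prefix sums therefore give all the entries in $O(m+n)$ operations.

Finally, if an entry has no violation, then $X_j$ contains the first stop of the span and misses the last. A binary search using $\theta$ finds a mark in $O(\log n)$ operations. □

### 4.5 The all pairs maximum flows

**Theorem 3.** *Consider an undirected network with $n$ vertices, $m$ fixed edges of nonnegative capacity, and $k$ prescribed parametric edges having $p$ ends and rank $r$. Let $N\le\min(3^r,2^p)$ be as in Sec. 2.1. There is a deterministic structure with the following properties.*

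1. *Its size is $O(Npn\log n)$.*
2. *Given $s\ne t$ and $\lambda\in\mathbb R^F_{\ge0}$, it returns $f_{s,t}(\lambda)$ in $O(k^6)$ operations. It also returns an active set $S$, and an edge of $T^S$ representing a minimum cut between $s$ and $t$ for $c_\lambda$.*
3. *It is built with $2^r+O(p^2)$ cut tree computations and $O(Np^2\log^2n)$ maximum flow computations, all on networks with $O(n)$ vertices and $O(m+n)$ edges, and $O(Np^2(m+n)\log^2n)$ other operations.*

**Proof:** Compute the $2^r$ trees of Proposition 1, and prepare them for lightest-edge queries. Compute $T_0$, the groups, and one cut tree per corridor. For each corridor, keep only the stop index of each vertex of its two groups. Compute all the tables and their marks by $O(Np^2\log n)$ applications of Lemma 5. This proves the third assertion.

There are $O(pn\log n)$ tables, each with $N$ entries. The remaining data take $O(2^rn+pn)$ words, and $2^r\le N$. This proves the first assertion.

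To answer a query, read $\tau(s,t)$ from $T^\emptyset$, and apply Lemma 2 to each of the at most fourteen selected constraints. Equation (4) gives $f_{s,t}(\lambda)$.

If this value equals $\tau(s,t)$, then $S=\emptyset$ is active. Otherwise, let $A$ be the state returned for the best constraint, and put $S=\delta(A)$. A set $X$ attaining the entry of $A$ satisfies $\delta(X)\subseteq S$ by Lemma 2, and it separates $s$ and $t$ by Theorem 2. Hence
$$g^S_{s,t}+\lambda(S)\le\gamma(A)+\lambda(\delta(A))=f_{s,t}(\lambda),$$
so $S$ is active. To locate $T^S$, fix one vertex in each component of $H$, and complement $A$ within those components whose fixed vertex it contains. The result is an $r$-bit index that depends only on $S$. One lightest-edge query completes the answer. □

**Corollary 1.** *If the fixed capacities are integers bounded by a polynomial in $n$, the structure can be built deterministically in time $Np^2(m+n)^{1+o(1)}$.*

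**Proof:** All the auxiliary networks have polynomially bounded integer capacities. On such networks, a maximum flow [8] and a cut tree [1] can each be computed deterministically in almost-linear time. □

### 4.6 Application: all flows for one value of the parameters

When many pairs are queried for the same $\lambda$, the minimizations can be shared.

**Corollary 2.** *Given the structure of Theorem 3 and a vector $\lambda\geq0$, one can compute in $O(k^7n\log n)$ operations an additional structure of size $O(pn)$, with which every value $f_{s,t}(\lambda)$ is found in constant time.*

**Proof:** Apply Lemma 2 to every table. Each table yields a value $\mu_\lambda(I,O)$ and a state, whose entry has a mark. In each corridor, let $\omega_a$ be the smallest value yielded with mark $a$, or $+\infty$ if there is none. Prepare the sequence $(\omega_a)$ for range minimum queries.

We claim that $f_{s,t}(\lambda)$ is the minimum of $\tau(s,t)$ and of the at most seven numbers $\min_{i\le a<l}\omega_a$. There is one such number for each corridor of the groups of $s$ and $t$, with $i$ and $l$ as in Sec. 4.3.

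The marks of a selected constraint lie in $[i,l)$. By Theorem 2, the claimed minimum is therefore at most $f_{s,t}(\lambda)$.

Conversely, suppose that $i\le a<l$ and $\omega_a<\tau(s,t)$. By Lemmas 2 and 5, some set $X$ crosses the corridor, separates $u_a$ and $u_{a+1}$, and has $c_\lambda(X)=\omega_a$. By Lemma 4, it separates $s$ and $t$. So $\omega_a\ge f_{s,t}(\lambda)$. □

## 5 On the necessity of an exponential number of trees

Krauthgamer and Rika [18] showed, by counting degrees of freedom, that terminal cuts require space exponential in the number of terminals. Related counts of distinct minimum cuts appear in [9]. In our problem, the exponential factor multiplies the number of vertices.

**Theorem 4.** *Let $H$ be a graph on $p$ vertices containing $d\ge1$ edges that form vertex-disjoint stars. Consider the networks on $n$ vertices whose parametric graph is $H$.*

1. *If $n>2^d(2^d+p)+1$, one of these networks has the following property. Every family of trees on $V$, or on contractions of $V$, whose edges display a minimum cut for every $(s,t,\lambda)$ has at least $2^d$ members.*
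2. *If $n\ge2(2^d+p+2)$, any encoding from which all the values $f_{s,t}(\lambda)$ can be recovered needs $\Omega(2^dn\log n)$ bits in the worst case. This holds even for polynomially bounded integer capacities and parameters.*

**Proof:** Choose a center in each star. Let $e_1,\dots,e_d$ be the star edges, and let $x_i$ be the end of $e_i$ that is not the center. Put $q=n-1-2^d-p$. Add to $K$ the vertices $v_0,\dots,v_q$, and a vertex $z_B$ for every $B\subseteq\{1,\dots,d\}$.

The edges are arranged in five layers. For $A\subseteq\{1,\dots,d\}$, we also define a parameter vector $\lambda^A$.

- **Layer 0.** For $1\le h<q$ and every $B$, an edge $v_hz_B$ has an arbitrary capacity $\varepsilon_{h,B}\in\{1,\dots,n\}$.
- **Layer 1.** For $B\ne\emptyset$, the edges $z_Bx_i$ with $i\in B$ have capacity $W_1$, and the edge $z_Bv_q$ has capacity $(|B|-1)W_1$. The edge $z_\emptyset v_0$ has capacity $W_1$.
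- **Layer 2.** Every edge $x_iv_0$ has capacity $W_2$.
- **Layer 3.** For $w\in K\setminus\{x_1,\dots,x_d\}$, the edge $wv_q$ has capacity $W_3$. The vector $\lambda^A$ gives capacity $W_3$ to $e_i$ for $i\notin A$, and zero to all other parametric edges.
- **Layer 4.** Every edge $v_hv_{h+1}$ has capacity $W_4$.

Choose each $W_a$ to be one more than the largest possible total capacity of the layers below $a$. These numbers do not depend on $\varepsilon$ or $A$. They are polynomial in $n$, since $2^d\le n$. A minimum cut minimizes the contributions of the layers lexicographically, from layer 4 down.

Let $0\le h<q$, and let $X\ni v_h$ be a minimum cut between $v_h$ and $v_{h+1}$ for $\lambda^A$.

Layer 4 forces $X$ to contain $v_0,\dots,v_h$ and none of $v_{h+1},\dots,v_q$. Layer 3 then forces $X\cap K\subseteq\{x_i:i\in A\}$, and layer 2 forces equality. In layer 1, for $B\ne\emptyset$, the cost of putting $z_B$ inside $X$ minus the cost of putting it outside is
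$$W_1\big(|B\setminus A|+|B|-1-|B\cap A|\big)=W_1\big(2|B\setminus A|-1\big).$$
Also, $z_\emptyset$ must be inside. Thus the minimum cut is unique, and equals
$$X_{h,A}=\{v_0,\dots,v_h\}\cup\{x_i:i\in A\}\cup\{z_B:B\subseteq A\}.$$

These sets give $q2^d$ different bipartitions, and one tree displays at most $n-1$. Under the first hypothesis,
$$\frac{q2^d}{n-1}=2^d-\frac{2^d(2^d+p)}{n-1}>2^d-1,$$
which proves the first assertion.

For $1\le h<q$, the sets $X_{h,A}$ and $X_{h-1,A}$ differ only in $v_h$. Hence
$$f_{v_h,v_{h+1}}(\lambda^A)-f_{v_{h-1},v_h}(\lambda^A)=\sum_B\varepsilon_{h,B}-2\sum_{B\subseteq A}\varepsilon_{h,B}.$$
Taking $A=\{1,\dots,d\}$ determines the first sum. The flow values then determine the second sum for every $A$, and hence every $\varepsilon_{h,B}$, by induction on $|B|$.

So the $n^{(q-1)2^d}$ choices of $\varepsilon$ need different encodings. Under the second hypothesis, $q-1\ge n/2$, and the second assertion follows. □

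Suppose that every component of $H$ has a vertex adjacent to all its other vertices. Then we can take $d=r$. With Proposition 1, this shows that the worst-case number of trees is exactly $2^r$ for large $n$. If $H$ is also connected, then $N\le2^{r+1}$. In this case, with words of $\Theta(\log n)$ bits, the size in Theorem 3 is optimal up to a factor $O(p\log n)$.

## 6 Conclusion

An exact description of the parametric multi-terminal flows must have exponential size in the worst case. We have shown that it can nevertheless be consulted in time polynomial in the number of parameters, while its size remains near-linear in the number of vertices. The exponent in $O(k^6)$ comes only from submodular minimization, so any faster algorithm for that problem improves the query time.

Two gaps remain. For $k$ disjoint parametric edges, our size has the factor $3^k$, while the lower bound has $2^k$. We do not know whether polynomial query time is possible in this case with size $2^kk^{O(1)}n\log^{O(1)}n$. For a star or a clique, it is open whether the factor $p\log n$ can be removed.
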